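# Geometric Phase and Optimal Quantum Estimation of Partition Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantum complexity of estimating the normalizing constant of a Gibbs distribution to relative error $\varepsilon$. Suppose the log-ratio of partition functions is at most $q$ and the energy is at most $h$. Classical annealing uses $O(q\log h/\varepsilon^2)$ samples, which is optimal when $\log h\le q$. The best previous quantum algorithm uses $\widetilde O(q^{3/4}/\varepsilon)$ reflections about Gibbs states, against a lower bound of $\Omega(1/\varepsilon)$. We close this gap. We give an algorithm that uses $O(\sqrt{q\log h}/\varepsilon)$ reflections, and we prove a lower bound that matches it up to a constant factor when $\log h\le q$. The algorithm obtains the log-partition function as the geometric phase of a path of states and measures it once. Implemented with quantum walks, it is quadratically faster than classical annealing in $q$, in the accuracy and in the spectral gap simultaneously, up to logarithmic factors.

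## 1. Introduction

Normalizing constants are needed throughout machine learning. The evidence of a Bayesian model is one, and the likelihood of a Markov random field cannot be evaluated without one. The usual way to estimate them is annealing (Gelman and Meng, 1998; Neal, 2001). One joins the target to a simple distribution by a path, compares neighboring distributions on the path, and adds up the estimated log-ratios.

Quantum algorithms give quadratic speedups for both ingredients of this method, namely running a reversible Markov chain and estimating a mean. A quadratic speedup for the method as a whole has not followed. The loss is in the dependence on the size of the model, which governs the length of the path. *We ask whether annealing admits a full quadratic speedup, and whether anything more is possible.*

We show that the quadratic speedup is attainable and that no black-box algorithm improves on it.

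### 1.1 Formal problem statement

Let $\mathcal X$ be a finite set with a prior $\mu_0$ of full support and an energy function $H:\mathcal X\to\{0\}\cup[1,h]$, where $h\ge2$. For an inverse temperature $\beta\ge0$, set
$$
Z(\beta)=\sum_x\mu_0(x)e^{-\beta H(x)},\qquad \mu_\beta(x)=\frac{\mu_0(x)e^{-\beta H(x)}}{Z(\beta)},\qquad \psi_\beta=\sum_x\sqrt{\mu_\beta(x)}\,|x\rangle .
$$
We are given $\beta_{\max}\in(0,\infty]$, an accuracy $\varepsilon\in(0,1/10]$, and a number $q\ge1$ such that
$$
F:=-\ln Z(\beta_{\max})\le q .
$$
The task is to output $\widehat F$ with $|\widehat F-F|\le\varepsilon$, with probability at least $2/3$. This determines $Z(\beta_{\max})$ within a factor $e^{\pm\varepsilon}$.

The algorithm receives one copy of $\psi_0$ and can evaluate $H$ coherently. It can also make *reflection queries*, that is, controlled applications of
$$
R_\beta=2|\psi_\beta\rangle\langle\psi_\beta|-I
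$$
for finite $\beta\le\beta_{\max}$. The value of $\beta$ is read from a register, which may be in superposition. This is the access provided by a circuit for Glauber or Metropolis dynamics that takes $\beta$ as an input. Earlier algorithms use only *single-temperature* queries, in which $\beta$ is classical, and we treat that restriction as well.

An important special case is the *counting model*. Here $|\mathcal X|=N$, the prior is uniform, $\beta_{\max}=\infty$, and $H$ is an integer-valued oracle with at least one zero. Then $Z(\infty)$ is the fraction of zeros of $H$, and we may take $q=\ln N$.

Reflections are usually built from Markov chains. Suppose $P_\beta$ is reversible with stationary distribution $\mu_\beta$, and its remaining eigenvalues lie in $[0,1-\delta]$. A *walk step* is a controlled application of a unitary that maps $|x\rangle|\bot\rangle$ to $|x\rangle\sum_y\sqrt{P_\beta(x,y)}|y\rangle$, or of its inverse. Again $\beta$ is read from a register.

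### 1.2 Literature Review

Štefankovič, Vempala and Vigoda (2009) showed that an adaptively chosen schedule of $\widetilde O(\sqrt q)$ temperatures suffices, which gives a classical sample complexity nearly linear in $q$. Work of Huber (2015) and Kolmogorov (2018) led to the bound $O(q\log h/\varepsilon^2)$. Harris et al. (2026) reached this bound with three rounds of sampling. Guo et al. (2026) reached it with one round, and proved the lower bound $\Omega(\min\{q\log h,q^2\}/\varepsilon^2)$.

On the quantum side, Wocjan et al. (2009) obtained the dependence $1/(\varepsilon\sqrt\delta)$ at a cost quadratic in the length of the schedule. Montanaro (2015) combined a quantum mean estimator with short schedules computed classically. Harrow and Wei (2020) and Arunachalam et al. (2022) computed the schedule quantumly too, for a total of $\widetilde O(q/\varepsilon)$ reflections.

The closest work to ours is that of Cornelissen and Hamoudi (2023). They constructed a nearly unbiased, nondestructive mean estimator and used it to reach $\widetilde O(q^{3/4}/\varepsilon)$ reflections. To our knowledge this is the best previous upper bound. Chen and Nannicini (2024) proved that $\Omega(1/\varepsilon)$ reflections are necessary.

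Several ideas we use come from other problems.

- Parallel transport of a state and its geometric phase go back to Kato (1950) and Berry (1984). Boixo, Knill and Somma (2010) prepare the endpoint of a path of eigenstates at a cost nearly linear in its length. We need the phase of the endpoint as well.
- The catalyst argument in Lemma 4 is due to Belovs and Yolcu (2023) and Belovs, Jeffery and Yolcu (2024). Our part is the choice of path, unitary and catalyst.
- The benefit of adding phases before measuring is familiar in quantum sensing (Eldredge et al., 2018). Gilyén, Arunachalam and Wiebe (2019) showed how to convert probabilities into phases.

### 1.3 Our approach

The exponent $3/4$ has a simple origin. Consider a path with $\ell\approx\sqrt q$ edges, and suppose the log-ratio on each edge is estimated separately with $k$ reflections. Each estimate has variance about $1/k^2$, and the variances add like resistances in series. One therefore needs $k\approx\sqrt\ell/\varepsilon$, for a total cost of $\ell^{3/2}/\varepsilon$.

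We do not measure the individual log-ratios. Write $z(\beta)=-\ln Z(\beta)$, and for real $t$ consider the unit vectors
$$
e^{itz(\beta)}\,e^{-it\beta H}\psi_\beta . \tag{1}
$$
We can reflect about these vectors without knowing $z$, because a reflection does not depend on a scalar phase. Moreover, $e^{itz(\beta)}$ is exactly the phase that makes the derivative of (1) orthogonal to (1). Parallel transport along the path therefore produces this phase.

We implement the transport with $O((1+|t|)\sqrt{q\log h})$ reflections. Running it on a superposition of values $t=O(1/\varepsilon)$ and applying a Fourier transform gives $F$.

### 1.4 Our contribution

**Theorem 1.** *There is a quantum algorithm that estimates $F$ within $\varepsilon$, with probability at least $2/3$, using*
$$
O\!\left(\frac{\sqrt{q\log h}}{\varepsilon}\right)
$$
*reflection queries. For each query it uses $O(1)$ evaluations of $H$ and $\operatorname{polylog}(qh/\varepsilon)$ other gates.*

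The second result shows that this cannot be improved.

**Theorem 2.**

*(a) Let $q\ge10^4$. There are $H$ and $\beta_{\max}$ such that any algorithm that succeeds for every prior with $F\le q$ makes $\Omega(\min\{\sqrt{q\log h},\,q\}/\varepsilon)$ reflection queries.*

*(b) In the counting model, let $N$ be sufficiently large, $\ln N\le h\le N$, and $\varepsilon\ge N^{-1/10}$. Any algorithm makes a total of $\Omega(\sqrt{\log N\log h}/\varepsilon)$ reflection queries and evaluations of $H$.*

*Thus, for $\log h\le q$, the quantum query complexity is the square root of the classical sample complexity, up to a constant factor.* The improvement in the exponent of $q$ does not rely on superpositions of temperatures.

**Theorem 3.** *The same task can be solved with $O(\sqrt q\,\varepsilon^{-1}\log^4(qh/\varepsilon))$ single-temperature queries.*

Finally, the bounds carry over to Markov chains.

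**Corollary 1.** *The task can be solved with*
$$
O\!\left(\frac{\sqrt{q\log h}}{\varepsilon\sqrt\delta}\,\log\frac{q\log h}{\varepsilon}\right)
$$
*walk steps, or with $\widetilde O(\sqrt{q/\delta}/\varepsilon)$ single-temperature walk steps. For $q\ge10^4$, the worst case requires $\Omega(\min\{\sqrt{q\log h},q\}/(\varepsilon\sqrt\delta))$ walk steps.*

### 1.5 Comparison to previous work

Table 1 lists the bounds. Its last column concerns spin systems on $n$ sites with $q,h=O(n)$ and $\delta=\Omega(1/n)$. An example is the bounded-degree Ising model at high temperature, with Glauber dynamics.

**Table 1.** Costs, with logarithmic factors omitted.

| Method | Samples or reflections | Chain or walk steps, $n$ spins |
|---|---|---|
| Classical annealing | $q/\varepsilon^2$ | $n^2/\varepsilon^2$ |
| Wocjan et al. (2009) | $q^2/\varepsilon$ | $n^{5/2}/\varepsilon$ |
| Harrow and Wei (2020); Arunachalam et al. (2022) | $q/\varepsilon$ | $n^{3/2}/\varepsilon$ |
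| Cornelissen and Hamoudi (2023) | $q^{3/4}/\varepsilon$ | $n^{5/4}/\varepsilon$ |
| This paper | $q^{1/2}/\varepsilon$ | $n/\varepsilon$ |

Our lower bounds concern black-box algorithms. They do not exclude faster methods for a particular spin system.

### 1.6 Notation

Section 2 proves Theorem 1. The other results are proved in the Supplementary Information.

Let $E(\beta)$ and $V(\beta)$ be the mean and variance of $H$ under $\mu_\beta$. Differentiation gives
$$
z(0)=0,\qquad z'=E\in[0,h],\qquad E'=-V .
$$
We also write $H$ for the diagonal operator with entries $H(x)$. Norms are Euclidean for vectors and spectral for operators. The notation $\widetilde O$ hides powers of $\log(qh/\varepsilon)$. If two unit vectors are within distance $\eta$, their measurement distributions are within $\eta$ in total variation, and the reflections about them are within $2\eta$.

## 2. Proof of the algorithm performance (Theorem 1)

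We first construct the path, then show how to transport a state along it, and finally read off the phase. Throughout, let
$$
b=\min\{\beta_{\max},\ q+\ln(2/\varepsilon)\}.
$$
The first lemma gives a schedule that does not depend on the instance. It is a continuous counterpart of the fact that a fixed schedule suffices classically (Guo et al., 2026).

**Lemma 1.** *We have $0\le F-z(b)\le\varepsilon/2$. There is an explicit smooth increasing bijection $\beta:[0,1]\to[0,b]$, depending only on $q,h,b$, such that*
$$
\int_0^1\beta'(s)^2\,V(\beta(s))\,ds\le 9q\ln(1+h).
$$
*Its first two derivatives are bounded by a polynomial in $qh/\varepsilon$.*

*Proof.* Nonzero energies are at least $1$, so $Z(\beta)-Z(\beta_{\max})\le e^{-\beta}$ for $\beta\le\beta_{\max}$. Since $Z(\beta_{\max})\ge e^{-q}$, we get
$$
0\le F-z(\beta)\le\min\{q,\ e^{q-\beta}\}. \tag{2}
$$
This proves the first claim.

Put $a=q/h\le q$ and $f(\beta)=(\beta+a)(\beta+a+q)/q$. Then
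$$
\Lambda:=\int_0^b\frac{d\beta}{f(\beta)}\le\int_0^\infty\Big(\frac1{\beta+a}-\frac1{\beta+a+q}\Big)d\beta=\ln(1+h).
$$
Let $\beta(s)$ solve $\beta'=\Lambda f(\beta)$ with $\beta(0)=0$. The solution is elementary, satisfies $\beta(1)=b$, and has the stated derivative bounds. The integral in the lemma equals $\Lambda\int_0^bfV\,d\beta$.

Integrating by parts,
$$
\int_0^bfV\,d\beta\le f(0)h+\int_0^bf'E\,d\beta\le 2q+\int_0^b\Big(3+\frac{2\beta}q\Big)E\,d\beta .
$$
Here $\int_0^bE\,d\beta=z(b)\le q$. By (2),
$$
\int_0^b\beta E\,d\beta=\int_0^b\big(z(b)-z(\beta)\big)\,d\beta\le q^2+1\le2q^2 .
$$
Hence $\int_0^bfV\,d\beta\le9q$. ∎

Next we verify the properties of the path (1).

**Lemma 2.** *For $0\le t\le8\pi/\varepsilon$, let $\phi(s)$ be the vector (1) at $\beta=\beta(s)$. Then*
$$
\langle\phi(s)|\phi'(s)\rangle=0,\qquad\int_0^1\|\phi'(s)\|^2ds\le L^2,\qquad\|\phi''(s)\|\le\Gamma, \tag{3}
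$$
*where $L=80\sqrt{q\ln(1+h)}/\varepsilon$ and $\Gamma=\operatorname{poly}(qh/\varepsilon)$. The reflection about $\phi(s)$ costs one query and $O(1)$ evaluations of $H$, even when $s$ and $t$ are in superposition.*

*Proof.* We have $\phi=\exp\big((\tfrac12+it)(z(\beta)-\beta H)\big)\psi_0$, and so
$$
\phi'=(\tfrac12+it)\,\beta'\,(E(\beta)-H)\,\phi .
$$
The squared moduli of the entries of $\phi$ are the probabilities $\mu_\beta(x)$. It follows that $\langle\phi|\phi'\rangle=0$ and $\|\phi'\|^2=(\frac14+t^2)\beta'^2V$. Lemma 1 now gives the integral bound. Differentiating again gives
$$
\|\phi''\|\le(1+t)^2\big(h|\beta''|+2h^2\beta'^2\big).
$$
Finally, the reflection about $\phi(s)$ is $e^{-it\beta H}R_\beta\,e^{it\beta H}$. ∎

The next two lemmas apply to any path of unit vectors that satisfies (3) with $L\ge1$. Fix an integer $M\ge L$, and set
$$
r=\sqrt{L/(2M)},\qquad\theta=2\arctan r,\qquad\phi_j=\phi(j/M).
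$$
Define a linear map $S$ on $(M+1)$-tuples by $S(y_0;v_0,\dots,v_{M-1})=(y_M;w_0,\dots,w_{M-1})$, where
$$
y_{j+1}=\cos\theta\;y_j+\sin\theta\;v_j,\qquad w_j=\sin\theta\;y_j-\cos\theta\;v_j . \tag{4}
$$
Each step of (4) is an orthogonal transformation of two coordinates, so $S$ is a real orthogonal matrix. We apply it to tuples of vectors, that is, to the first factor of $\mathbb C^{M+1}\otimes\mathbb C^{\mathcal X}$.

Let $U$ be the unitary that applies $S$ and then reflects each component $w_j$ about $\phi_j$, leaving $y_M$ alone. It costs one query. The following lemma finds a vector $v$, nearly unchanged by $U$, in whose presence $U$ carries $\phi(0)$ to $\phi(1)$.

**Lemma 3.** *There is a tuple $v=(v_0,\dots,v_{M-1})$ with $\|v\|^2\le L$ and*
$$
\big\|U(\phi(0);v)-(\phi(1);v)\big\|\le\frac{L^{3/2}+\Gamma}{M}.
$$

*Proof.* Let $m_j=(\phi_j+\phi_{j+1})/2$ and $d_j=\phi_{j+1}-\phi_j$. By Cauchy–Schwarz, $\sum_j\|d_j\|^2\le L^2/M$. Choose
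$$
v_j=\frac{\phi_{j+1}-\cos\theta\,\phi_j}{\sin\theta}=r\,m_j+\frac{d_j}{2r}.
$$
Since $\|\phi_j\|=\|\phi_{j+1}\|$, we have $\operatorname{Re}\langle m_j|d_j\rangle=0$. Therefore
$$
\|v\|^2\le Mr^2+\frac{L^2}{4Mr^2}=L .
$$
Starting from $y_0=\phi_0$, the recursion (4) gives $y_j=\phi_j$ for all $j$, and
$$
w_j=\frac{\phi_j-\cos\theta\,\phi_{j+1}}{\sin\theta}=r\,m_j-\frac{d_j}{2r}.
$$
Let $R$ be the reflection about $\phi_j$. Using $m_j=\phi_j+d_j/2$, we obtain
$$
Rw_j-v_j=\frac r2(R-I)d_j-\frac1r\langle\phi_j|d_j\rangle\,\phi_j .
$$
Taylor's theorem and the orthogonality in (3) give $|\langle\phi_j|d_j\rangle|\le\Gamma/(2M^2)$. Hence $\|Rw_j-v_j\|\le r\|d_j\|+\Gamma/(2rM^2)$. The Euclidean norm of these errors over all $j$ is at most
$$
\frac{rL}{\sqrt M}+\frac{\Gamma}{2rM^{3/2}}=\frac{L^{3/2}}{\sqrt2\,M}+\frac{\Gamma}{\sqrt{2L}\,M}.\qquad∎
$$

We cannot prepare $v$. However, if the input is divided into $K$ pieces, the single vector $v/\sqrt K$ serves each piece in turn. For $K\gg L$ this vector is small enough to omit.

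**Lemma 4.** *Let $0<\eta<1$, $K\ge16L/\eta^2$ and $M\ge2\sqrt K(L^{3/2}+\Gamma)/\eta$. There are a fixed ancilla state $u$ and a circuit with $K$ queries that maps $u\otimes\phi(0)$ to within $\eta$ of $u\otimes\phi(1)$. Apart from the reflections, the circuit depends only on $K$, $L$ and $M$.*

*Proof.* Take the ancilla space $\mathbb C^K\oplus\mathbb C^M$, and let $u$ be the uniform superposition over the first $K$ coordinates. For $k=1,\dots,K$, apply the unitary $U_k$ that acts as $U$ on coordinate $k$ together with the last $M$ coordinates, and as the identity elsewhere.

For the analysis, define
$$
\Xi_k=K^{-1/2}\big(\underbrace{\phi(1),\dots,\phi(1)}_{k},\underbrace{\phi(0),\dots,\phi(0)}_{K-k};\,v\big).
$$
Lemma 3 gives $\|U_k\Xi_{k-1}-\Xi_k\|\le(L^{3/2}+\Gamma)/(M\sqrt K)$. It also shows that $\Xi_0$ is within $\sqrt{L/K}$ of $u\otimes\phi(0)$, and that $\Xi_K$ is within $\sqrt{L/K}$ of $u\otimes\phi(1)$. By unitarity, the total error is at most
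$$
2\sqrt{L/K}+\sqrt K\,(L^{3/2}+\Gamma)/M\le\eta .\qquad∎
$$

The number of queries does not depend on $M$. The next lemma shows that the number of other gates depends on it only polylogarithmically.

**Lemma 5.** *If $M$ is a power of two, then $S$ can be implemented to error $\eta$ with $\operatorname{polylog}(M/\eta)$ gates.*

*Proof.* Write $c=\cos\theta\in(0,1)$. By (4),
$$
y_M=c^My_0+\sin\theta\sum_jc^{M-1-j}v_j .
$$
Consider the hyperplane of inputs for which $y_M=y_0$. It contains exactly one point for each $v$. On this hyperplane the recursion is cyclic, so $w=Cv$ for a real circulant matrix $C$. Substituting $v_j=\zeta^j$ with $\zeta^M=1$ shows that the eigenvalues of $C$ are $(1-c\zeta)/(\zeta-c)$. These have modulus one.

Thus $S$ and $1\oplus C$ are real orthogonal matrices that agree on a hyperplane and differ off it. Consequently
$$
S=(1\oplus C)\,(I-2|\nu\rangle\langle\nu|),
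$$
where $\nu$ is the unit normal, proportional to $\big(c^M-1;\ (c^{M-1-j}\sin\theta)_j\big)$.

The matrix $C$ is implemented by two quantum Fourier transforms and an explicit diagonal phase. The vector $(c^{M-1-j})_j$ is a tensor product over the bits of $j$. Hence $\nu$ can be prepared, and reflected about, with $O(\log M)$ controlled rotations and elementary gates. ∎

We now assemble the algorithm.

*Proof of Theorem 1.* Let $D$ be the least power of two with $D\ge4q/\varepsilon$. Prepare a uniform superposition over $k\in\{0,\dots,D-1\}$, and let $t=\pi k/q$, so that $t\le8\pi/\varepsilon$.

Apply Lemma 4 to the path of Lemma 2, which starts at $\psi_0$ for every $t$. Use $\eta=1/20$ and the least admissible powers of two $K$ and $M$. These do not depend on $t$, so the whole superposition is processed with $K=O(L)$ queries. Then apply $e^{itbH}$. The resulting state is within $1/20$ of
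$$
\Big(\frac1{\sqrt D}\sum_{k=0}^{D-1}e^{2\pi ik\omega}|k\rangle\Big)\otimes u\otimes\psi_b,\qquad\omega=\frac{z(b)}{2q}\in[0,\tfrac12]. \tag{5}
$$
Apply the inverse Fourier transform to the first register and measure it. On the state (5), this returns $\widehat\omega$ within $1/D$ of $\omega$ modulo $1$, with probability at least $8/\pi^2$ (Brassard et al., 2002).

Take the representative $\widehat\omega\in[-\frac14,\frac34)$ and output $\widehat F=2q\widehat\omega$. With probability at least $8/\pi^2-1/20>3/4$, we have $|\widehat F-z(b)|\le\varepsilon/2$. Lemma 1 then gives $|\widehat F-F|\le\varepsilon$.

All of $D$, $K$ and $M$ are polynomial in $qh/\varepsilon$, and $\|\partial_\beta\psi_\beta\|\le h$. So $O(\log(qh/\varepsilon))$ bits of precision, for temperatures and for gates, keep the additional error below $1/100$. Lemma 5 gives the gate count. ∎

The gap between the energies $0$ and $1$ was used only in Lemma 1. If $H$ takes arbitrary values in $[0,h]$ and $\beta_{\max}$ is finite, use $b=\beta_{\max}$ and $f(\beta)=\beta+a$ instead. Then $\int_0^b fV\,d\beta\le2q$, and the number of queries is $O\big(1+\sqrt{q\log(1+h\beta_{\max}/q)}/\varepsilon\big)$. With $\beta_{\max}=1$ and $H$ a bounded nonnegative loss, this covers Bayesian model evidence.

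## 3. Conclusion

For $\log h\le q$, estimating a partition function takes $\Theta(\sqrt{q\log h}/\varepsilon)$ reflections about Gibbs states. Three questions remain.

First, our bounds do not match when $\log h$ is much larger than $q$. Second, the upper bounds for walk steps and for single-temperature queries carry logarithmic factors, and we do not know whether these are necessary. Third, Lemma 4 applies to any path satisfying (3), so it may also improve quantum algorithms for volumes and log-concave integrals. That would require an analysis of continuous-space walks, which we have not carried out.

## A. Supplementary Information: proof of Theorem 2

We use a model that passes through many well-separated energy levels as it cools, and we tilt its weights slightly. The classical lower bound of Kolmogorov (2018) follows the same plan. The tilt changes every Gibbs state very little, while its effect on $F$ accumulates over the levels.

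Let $q\ge10^4$, and let $\lambda\in[\ln2,\ q/220]$ be a parameter. Put
$$
m=\big\lfloor\sqrt{q\lambda/55}\big\rfloor,\qquad\kappa=\lambda/m,\qquad\xi=6\varepsilon/m .
$$
Then $m\ge11$ and $\kappa\le1$. Take energies $e_0>\dots>e_m\ge1$ whose gaps $g_j=e_{j-1}-e_j$ satisfy $\kappa e_j\le g_j\le2\kappa e_j$, and let $\tau_j=9/(\kappa^2e_j)$.

For $\gamma\in[0,1]$, define a prior on $\{0,\dots,m\}$ by
$$
\pi_0^\gamma(j)/\pi_0^\gamma(j-1)=\exp(\gamma-\tau_jg_j).
$$
Write $\pi_\beta^\gamma$ for the Gibbs distributions and $\psi_\beta^\gamma$ for the Gibbs states.

Since $9/\kappa\le\tau_jg_j\le18/\kappa$, the prior is decreasing in $j$ and $\pi_0^\gamma(0)\ge1/2$. Consequently
$$
-\ln\pi_0^\gamma(m)+\frac{18}{\kappa^2}\le1+\frac{18m}\kappa+\frac{18}{\kappa^2}\le\frac{55m^2}\lambda\le q. \tag{6}
$$

**Lemma A.1.** *Let $J(\beta)$ be the number of $j\in\{1,\dots,m\}$ with $\tau_j\le\beta$. For all $\beta\ge0$ and $\gamma\in[0,1]$,*
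$$
\mathbb E_{j\sim\pi_\beta^\gamma}\big(j-J(\beta)\big)^2\le4\qquad\text{and}\qquad\|\psi_\beta^\gamma-\psi_\beta^0\|\le\gamma .
$$

*Proof.* Write $J=J(\beta)$. We have
$$
\ln\frac{\pi_\beta^\gamma(j)}{\pi_\beta^\gamma(j-1)}=\gamma+(\beta-\tau_j)g_j,\qquad\tau_j-\tau_{j-1}=\frac{9g_j}{\kappa^2e_je_{j-1}}\ge\frac9{\kappa e_{j-1}} .
$$
For $1\le j\le J-1$, the log-ratio is at least $(\tau_{j+1}-\tau_j)g_j\ge9$. For $j\ge J+2$, it is at most
$$
1-(\tau_j-\tau_{j-1})g_j\le1-9e_j/e_{j-1}\le-2 .
$$
So each of the levels $J\pm(1+i)$ has probability at most $e^{-2i}$. The second moment is therefore at most $1+2\sum_{i\ge1}(i+1)^2e^{-2i}<4$.

Finally, $\|\partial_\gamma\psi_\beta^\gamma\|^2=\operatorname{Var}(j)/4\le1$, which gives the second claim. ∎

### A.1 Proof of part (a)

Choose $\lambda=\min\{\ln h,\ q/220\}$, $e_j=(1+\kappa)^{m-j}$ and $\beta_{\max}=2\tau_m$. The energies lie in $[1,h]$. Let $F^\gamma$ be the value of $F$ for the prior $\pi_0^\gamma$. Keeping only the term $j=m$ of $Z(\beta_{\max})$ and using (6) shows that $F^\gamma\le q$.

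Since $J(0)=0$ and $J(\beta_{\max})=m$, Lemma A.1 gives
$$
\partial_\gamma F^\gamma=\mathbb E_{\pi_0^\gamma}[j]-\mathbb E_{\pi^\gamma_{\beta_{\max}}}[j]\le-(m-4).
$$
Hence $F^0-F^\xi\ge3\varepsilon$, and a successful algorithm distinguishes $\gamma=0$ from $\gamma=\xi$ with probability at least $2/3$.

We apply the hybrid argument of Bennett et al. (1997). The two initial states are within $\xi$. The two query operators are block diagonal in $\beta$, so they are within $2\xi$. After $T$ queries, the states are within $(1+2T)\xi$, and this must be at least $1/3$. Thus $T\ge m/(72\varepsilon)$. ∎

### A.2 Proof of part (b)

We hide the same two instances in a random function, and analyze it with the recording technique of Zhandry (2019).

*The instances.* Apply the construction with $q=\frac12\ln N$ and $\lambda=\min\{\frac14\ln h,\ q/220\}$. Then $m=\Theta(\sqrt{\log N\log h})$. Choose $e_m=\lceil1/\kappa\rceil$ and $g_j=\lceil\kappa e_j\rceil$. These integers satisfy the gap condition, and
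$$
e_0\le(2/\kappa)e^{2\lambda}\le\sqrt{qh}\le h .
$$
The assumption on $\varepsilon$ gives $N\ge200e^q\xi^{-3}$ for large $N$.

For $\gamma\in\{0,\xi\}$, draw independent levels $j_x\sim\pi_0^\gamma$ for $x\in\mathcal X$, and set $H(x)=e_{j_x}-e_m$. Call the input *good* if the empirical frequency of each level $j$ is within a factor $1\pm\xi$ of $\pi_0^\gamma(j)$.

By (6), every level has probability at least $e^{-q}$. Chebyshev's inequality bounds the probability of a bad input by $(m+1)e^q/(N\xi^2)\le1/100$.

On a good input, $F$ is within $2\xi$ of $-\ln\pi_0^\gamma(m)$. The derivative of the latter in $\gamma$ is $\mathbb E_{\pi_0^\gamma}[j]-m\le-(m-2)$. So good inputs of the two kinds have values of $F$ at least $(m-6)\xi>2\varepsilon$ apart, and a successful algorithm tells them apart. Suppose it does so with $T\le1/\xi$ calls in total; otherwise we are done.

*A modified run.* Store the input in $N$ registers, each initially in the state $\psi_0^\gamma$, and let the oracles be controlled on these registers. For an operator $B$ on one register, let $B_x$ be its action on register $x$, and define
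$$
A_B\Phi=N^{-1/2}\sum_x|x\rangle\otimes B_x\Phi .
$$
Let $B^\gamma$ be diagonal with entries $\sqrt{\pi_\beta^\gamma(j)/\pi_0^\gamma(j)}$. Then $B^\gamma\psi_0^\gamma=\psi_\beta^\gamma$ and $\|B^\gamma\|\le e^{q/2}$. We suppress $\beta$, since all bounds below are uniform in it.

Replace every reflection by $2A_{B^\gamma}A_{B^\gamma}^*-I$. On a fixed input, $A_{B^\gamma}A_{B^\gamma}^*=|\chi\rangle\langle\chi|$, where $\chi$ is a multiple of the true Gibbs state. If the input is good, then $|\|\chi\|^2-1|\le\xi$. So on good inputs the modified run ends within $(1+2\xi)^T-1=O(T\xi)$ of the true run.

*Comparing the two modified runs.* Let $G$ be the plane rotation taking $\psi_0^0$ to $\psi_0^\xi$, so that $\|G-I\|\le\xi$. In the run with $\gamma=\xi$, change basis by $G^{-1}$ on every input register. The two runs now start from the same state. An evaluation of $H$ at $x$ touches only register $x$, so the two evaluation operators are within $2\xi$. The modified reflections use $B=B^0$ and $B'=G^{-1}B^\xi G$, which satisfy
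$$
\|B\psi_0^0\|=\|B'\psi_0^0\|=1,\qquad\|(B-B')\psi_0^0\|\le2\xi .
$$

Let $Q_x$ project register $x$ onto the orthogonal complement of $\psi_0^0$. Let $\mathcal L_k$ be the span of the eigenvectors of $\sum_xQ_x$ with eigenvalue at most $k$. An evaluation of $H$ maps $\mathcal L_k$ into $\mathcal L_{k+1}$, and so do $A_Y$ and $A_Y^*$ for any one-register operator $Y$. Both runs therefore stay in $\mathcal L_{2T}$.

Writing $Y_x=Y_x(I-Q_x)+Y_xQ_x$ gives
$$
\|A_Y\Phi\|\le\Big(\|Y\psi_0^0\|+\|Y\|\sqrt{k/N}\Big)\|\Phi\|\qquad\text{for }\Phi\in\mathcal L_k .
$$
By duality, the same bound holds for $A_Y^*$ on $\mathcal L_{k-1}$.

We have $e^{q/2}\sqrt{2T/N}\le\xi$. Hence, on the subspaces that occur, $A_B$, $A_{B'}$ and their adjoints have norm at most $1+\xi$. Likewise $A_B-A_{B'}$ and its adjoint have norm at most $4\xi$. So the two modified reflections differ by $O(\xi)$ on these subspaces. Each has norm at most $1+O(\xi)$ there, because
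$$
\|(2AA^*-I)\Phi\|^2=\|\Phi\|^2+4\big(\|AA^*\Phi\|^2-\|A^*\Phi\|^2\big).
$$
Telescoping, the final vectors satisfy $\|\Phi^0\|\le1+O(T\xi)$ and $\|\Phi^0-\Phi^\xi\|=O(T\xi)$.

*Conclusion.* Let $\Pi$ project onto the outputs that indicate $\gamma=0$. It is unaffected by the change of basis. Restricting to good inputs shows that both $\|\Pi\Phi^0\|^2$ and $\|(I-\Pi)\Phi^\xi\|^2$ are at least $0.99\cdot\frac23-O(T\xi)$. Therefore
$$
1.32-O(T\xi)\le\|\Phi^0\|^2\le1+O(T\xi),
$$
and $T=\Omega(1/\xi)=\Omega(m/\varepsilon)$. ∎

## B. Supplementary Information: proof of Theorem 3

Here we visit the temperatures one at a time. We compare each neighboring pair and add its log-ratio to the phase of a control register. Two published results are needed.

**Fact B.1** (Yoder, Low and Chuang, 2014). *If unit vectors $\psi,\psi'$ satisfy $|\langle\psi|\psi'\rangle|^2\ge1/2$, then $O(\log(1/\eta))$ controlled reflections about them suffice to map $\psi$ to within $\eta$ of a unit scalar multiple of $\psi'$.*

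**Fact B.2** (Motlagh and Wiebe, 2024). *Let $P$ be a Laurent polynomial of degree at most $d$ with $|P|\le1$ on the unit circle. There is a circuit with one ancilla qubit and $O(d)$ controlled calls to a unitary $G$ and its inverse, whose block with the ancilla in state $|0\rangle$ is $P(G)$. Only its single-qubit gates depend on $P$.*

The first lemma is a form of the probability-to-phase conversion of Gilyén, Arunachalam and Wiebe (2019).

**Lemma B.1.** *Let $\psi$ be a unit vector, $\Pi$ a projector, and $p=\|\Pi\psi\|^2$. Let $g$ be a real polynomial of degree at most $d$ with $|g|\le W$ on $[0,1]$. Then $O(d(W+\log(1/\eta)))$ controlled reflections about $\psi$ and $\Pi$ suffice to map $\psi$ to within $\eta$ of $e^{ig(p)}\psi$. The polynomial may depend on a control register.*

*Proof.* Put $G=(2|\psi\rangle\langle\psi|-I)(2\Pi-I)$ and $X=(G+G^{-1}+2I)/4$. Direct calculation gives $X\psi=p\psi$.

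Truncate the exponential series of $e^{ig}$ at order $O(W+\log(1/\eta))$, so that the error on $[0,1]$ is at most $\eta^2/4$. Divide the result by $1+\eta^2/4$. This gives a polynomial $P$ with $|P|\le1$ and $|P-e^{ig}|\le\eta^2/2$ on $[0,1]$.

Apply Fact B.2 to $\zeta\mapsto P((\zeta+\zeta^{-1}+2)/4)$. The inner product of the output with $e^{ig(p)}\psi\otimes|0\rangle$ has real part at least $1-\eta^2/2$. The two vectors are therefore within $\eta$. ∎

In particular, a Hadamard test with $g(p)=\pi p$ produces a coin of bias $\sin^2(\pi p/2)$ and leaves $\psi$ intact, up to the error in the lemma. By repetition, $O(\log^2(1/\eta))$ reflections estimate $p$ within $1/20$ and preserve $\psi$, with failure probability and error at most $\eta$.

We describe the algorithm as if these subroutines were exact, and account for the errors at the end. Let $b$ and the superposition over $t$ be as in Section 2.

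*The schedule.* Process $[0,b]$ recursively from left to right. On reaching an interval $[\alpha,\beta]$, the algorithm holds $\psi_\alpha$. It estimates $\langle\psi_\alpha|\psi_\beta\rangle^2$ and bisects the interval if the estimate is below $5/8$. Otherwise it accepts the interval. Accepted intervals have squared overlap at least $1/2$, and bisected intervals have squared overlap below $3/4$.

**Lemma B.2.** *The number of intervals processed is $O(\sqrt q\,\log(qh/\varepsilon))$.*

*Proof.* Let $\Delta=\beta-\alpha$. By concavity of $z$,
$$
-\ln\langle\psi_\alpha|\psi_\beta\rangle^2=2z\big(\tfrac{\alpha+\beta}2\big)-z(\alpha)-z(\beta)\le\tfrac\Delta2\big(E(\alpha)-E(\beta)\big).
$$
So a bisected interval has $\Delta\int_\alpha^\beta V>1/2$. In particular $\Delta>1/(2h)$, and the depth of the recursion is $O(\log(2+bh))$.

At a fixed depth, the intervals have the form $[i\Delta,(i+1)\Delta]$. Summing over those that are bisected gives
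$$
\sum_i\frac i2\le\int_0^b\beta V(\beta)\,d\beta\le z(b)\le q .
$$
The indices $i$ are distinct nonnegative integers, so there are at most $1+2\sqrt q$ of them. ∎

*Comparing neighbors.* On an accepted interval we use the identity of Bennett (1976). With $\sigma(y)=1/(1+e^{-y})$, let
$$
p_+(c)=\mathbb E_{\mu_\alpha}\sigma(c-\Delta H),\qquad p_-(c)=\mathbb E_{\mu_\beta}\sigma(\Delta H-c).
$$
Since $\sigma(y)=e^y\sigma(-y)$, we have for every $c$
$$
c^*:=z(\beta)-z(\alpha)=c-\ln p_+(c)+\ln p_-(c). \tag{7}
$$
Both probabilities have the form required by Lemma B.1. To see this, append a qubit in state $|0\rangle$. Let $\Pi$ project it, controlled on $x$, onto $\sqrt\sigma|0\rangle+\sqrt{1-\sigma}|1\rangle$, where $\sigma$ is evaluated at the relevant argument.

The function $p_+$ is increasing and $p_-$ is decreasing. By Cauchy–Schwarz,
$$
p_+(c^*)=p_-(c^*)=\sum_x\frac{\mu_\alpha(x)\mu_\beta(x)}{\mu_\alpha(x)+\mu_\beta(x)}\ge\frac{\langle\psi_\alpha|\psi_\beta\rangle^2}2\ge\frac14 .
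$$

We find a suitable $c$ by binary search over the integers. Start from $c_0=-1$ and $c_1=\lceil q\rceil$, and maintain the conditions $c_0<c^*$ and $p_+(c_1)\ge1/8$. At each step, estimate $p_+$ at an integer midpoint. Replace $c_1$ by the midpoint if the estimate is at least $3/16$, and replace $c_0$ otherwise. Both conditions are preserved.

When $c_1=c_0+1$, set $c=c_1$. Then $c<c^*+1$, so $p_-(c)\ge p_-(c^*)/e$. Hence both $p_+(c)$ and $p_-(c)$ lie in $[1/11,1]$.

*Accumulating the phase.* The polynomial $-\sum_{k=1}^d(1-p)^k/k$ is bounded by $d$ in absolute value on $[0,1]$. On $[1/11,1]$ it is within $11(10/11)^d$ of $\ln p$. Take $d=O(\log(1/(\eta\varepsilon)))$. Since $t\le8\pi/\varepsilon$, Lemma B.1 applies either phase $e^{\pm it\ln p}$, to error $O(\eta)$, with $O(d^2/\varepsilon)$ queries.

On each accepted interval, do the following.

1. While holding $\psi_\alpha$, apply the phase $e^{it(c-\ln p_+(c))}$.
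2. Move to $\psi_\beta$ by Fact B.1. This step does not depend on $t$, so its scalar is a global phase.
3. Apply the phase $e^{it\ln p_-(c)}$.

By (7), the phases telescope to $e^{itz(b)}$. The control register is then in the same state as in (5), and we finish as in the proof of Theorem 1.

Abort if the number of intervals exceeds the bound of Lemma B.2. The number of subroutine calls is then polynomial in $qh/\varepsilon$. A suitable inverse polynomial $\eta$ makes the sum of all errors and failure probabilities at most $1/20$. Each interval costs $O(\log^3(qh/\varepsilon)+\varepsilon^{-1}\log^2(qh/\varepsilon))$ queries, all at classical temperatures. Multiplying by the bound of Lemma B.2 proves the theorem, with success probability above $3/4$. ∎

## C. Supplementary Information: proof of Corollary 1

We use the following result of Szegedy (2004) and Magniez et al. (2011). There is a circuit, depending only on $\delta$ and $\eta$, that uses $O(\delta^{-1/2}\log(1/\eta))$ walk steps and maps $\varphi\otimes|0\rangle$ to within $\eta\|\varphi\|$ of $R_\beta\varphi\otimes|0\rangle$ for every $\varphi$.

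The circuit is the same for all $\beta$, so the guarantee holds with $\beta$ in superposition. Replace each of the $T$ queries in Theorem 1 or Theorem 3 by this circuit, with fresh ancillas and $\eta=1/(100T)$. The success probability drops by at most $1/100$ and stays above $2/3$. This proves the upper bounds.

For the lower bound, take the two instances of Section A.1 with the chains
$$
P_\beta^\gamma(x,y)=(1-\delta)\mathbf 1[x=y]+\delta\,\pi_\beta^\gamma(y).
$$
These are reversible, and their nontrivial eigenvalues equal $1-\delta$. Let $p_x^\gamma=\sum_y\sqrt{P_\beta^\gamma(x,y)}|y\rangle$. For nonnegative $a,y,y'$ we have $|\sqrt{a+y}-\sqrt{a+y'}|\le|\sqrt y-\sqrt{y'}|$. Together with Lemma A.1, this gives $\|p_x^0-p_x^\xi\|\le\sqrt\delta\,\xi$.

Implement the walk step, controlled on $x$, as $I-2|w\rangle\langle w|$ with $w=(|\bot\rangle-p_x^\gamma)/\sqrt2$. This maps $|\bot\rangle$ to $p_x^\gamma$, and the two walk operators are within $2\sqrt\delta\,\xi$. The hybrid argument now requires $(1+2T\sqrt\delta)\,\xi\ge1/3$, so $T\ge m/(72\varepsilon\sqrt\delta)$. ∎
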